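# Co-Selection of Features and Instances at the Optimal Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Carbonell proposed to find a rare class of prior $p$, together with its $k$ relevant features out of $d$, by searching for the most compact set of $np$ examples. Their guarantee needs bounded data and an empty margin around the class, and its sample size grows at least like $k^3$ when $d\ge 2k$. We assume only that the relevant subspace remains the most compact one when its competitors may discard a fraction $\gamma$ of the required mass. For fixed $\gamma$ and $p\le 1/2$, a new algorithm then recovers the features exactly from

$$O\Big(\frac{t\ln(ed/t)+\ln(1/(p\delta))}{p}\Big),\qquad t=\min\{k,\lceil\ln(1/p)\rceil\},$$

examples, with probability $1-\delta$. For fixed $p$ and $\gamma$ it runs in polynomial time, whatever $k$ is. The rate is minimax optimal for fixed $\gamma\le1/32$, $d\ge2k$ and $\delta\le1/8$, and the original estimator does not attain it. The order of the exponent in the running time is optimal under the randomized Exponential Time Hypothesis.

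## 1 Introduction

Unsupervised rare category analysis looks for a small group of similar examples in unlabeled data. Consider a rare manufacturing defect. The affected units agree closely on some sensor readings and look ordinary on the rest, and we know neither the units nor the sensors.

He and Carbonell [9] posed the two selections as one optimization problem. Their Theorem 3.1 says that its exact minimizer finds the relevant features and selects examples from a ball containing the minority class. The proof pays for all $\binom dk$ subspaces, and their algorithm PALM is a local search that the theorem does not cover.

Our starting point is that most subspaces never need to be tested. If the relevant subspace beats those that differ from it in one feature, then a few minority examples nearly determine it. This yields a list of candidates whose length is bounded independently of $k$, and only the list has to be validated. We make three contributions.

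**Recovery Guarantee.** Under a single gap condition, with no boundedness, moment or density assumption, the sample size stops growing with $k$ once $k$ exceeds $\gamma^{-1}\ln(1/p)$ (Theorem 3.1). We also improve the bound under the hypotheses of [9] themselves (Corollary 3.2).

**Search Procedure.** These guarantees hold for an explicit algorithm. Under the gap condition it takes time $d^{O(\gamma^{-1}\ln(1/p))}n^2$.

**Lower Bounds.** For $d\ge2k$ and a fixed small gap, the sample bound is tight. For large $k$ and $d$ it is also tight in $\gamma$, and the correct power is $\gamma^{-3}$. We further prove a conditional lower bound on time, and show that the estimator of [9] can need $\Omega(k\ln(d/k)/p)$ examples at constant gap when $d\gg k$.

Section 2 covers earlier work. Section 3 states the guarantees, Section 4 gives the algorithm, and Section 5 states the lower bounds. Sections 6 and 7 discuss limitations and conclude. Proofs are in the appendix.

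## 2 Related Work

**Rare Category Analysis.** The closest result is Theorem 3.1 of [9]. We know of no later improvement of it, and we compare with it in Section 3.3.

**Projective Clustering.** The DOC algorithm of Procopiuc et al. [15], refined by Olson and Lyons [13], guesses logarithmically many members of an axis-parallel cluster and reads off its features. We take this idea from them. Estimating a center from a few guessed members is due to Inaba et al. [10]. The guarantees in [13, 15] concern boxes of prescribed width in a fixed data set. Ours concern exact recovery for the variance objective from a sample, at the minimax sample size.

**Trimmed and Sparse Estimation.** The objective is a one-cluster trimmed $k$-means criterion [4]. Kondo et al. [12] combine such criteria with feature weights. Up to normalization, our function $T_q$ is the squared distance to a measure [2], and Lemma A.1 uses the reduction to uniform quantiles found in [3]. List-decodable sparse mean estimation [6] also handles a small fraction of inliers. Its target is a sparse mean, and its sample bounds are polynomial in the sparsity.

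**Frequent Itemsets.** When the minority class is constant on its features, our task is to find a most frequent pattern of length $k$. Known sampling bounds grow with the logarithm of the number of patterns [14] or with a VC dimension [16]. They approximate all frequencies, which we avoid.

## 3 Optimization Framework

### 3.1 Notation

The examples $x_1,\dots,x_n$ are independent draws from a distribution $P$ on $\mathbb R^d$. Throughout, $0<p\le1/2$ and $1\le k<d$; our $k$ is the $d_r$ of [9]. The letter $S$ denotes a set of $k$ features, $S^*$ is the relevant set, and $\|x\|_S^2=\sum_{j\in S}x_j^2$. The letter $C$ denotes a large absolute constant.

### 3.2 Objective Function

For integer $np$, the problem of [9] is as follows.

**Problem 1.** Minimize $\frac1{np}\sum_{i,l\in A}\|x_i-x_l\|_S^2$ over $|A|=np$ and $|S|=k$.

To write its population version, define for $0<q<1$

$$T_q(S,c)=\min_{0\le\nu\le P,\ \nu(\mathbb R^d)=q}\int\|x-c\|_S^2\,d\nu(x),\qquad W_q(S)=\min_cT_q(S,c).$$

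If $G^{-1}$ is the quantile function of $\|X-c\|_S^2$ under $P$, then $T_q(S,c)=\int_0^qG^{-1}$. Hence $T_q$ is finite, and both $T_q$ and $T_q/q$ are nondecreasing in $q$. The minimum over $c$ is attained, since $\sqrt{T_q/q}$ is 1-Lipschitz in $c$ and tends to infinity with $\|c\|_S$. In particular, $W_q(S)=0$ exactly when the projection of $P$ on $S$ has an atom of mass at least $q$.

A hat means that $P$ is replaced by an empirical distribution. The optimal value of Problem 1 is $2n\min_S\hat W_p(S)$.

### 3.3 Justification

**Theorem 3.1.** Let $0<\gamma,\delta\le1/2$ and $\gamma\le\varepsilon\le1$. Put

$$t=\min\{k,\lceil\gamma^{-1}\ln(1/p)\rceil\},\qquad L=t\ln(ed/t)+\varepsilon^{-1}\ln(1/p).$$

Suppose that

1. *(gap condition)* $W_{(1-\gamma)p}(S)>(1+\varepsilon)W_p(S^*)$ for every $S\ne S^*$;
2. $n\ge C\,(L+\ln(1/\delta))/(\gamma^2p)$.

Then Algorithm 1 returns $S^*$ with probability at least $1-\delta$, using $e^{O(L)}n^2d$ arithmetic operations. If condition 2 holds with $\gamma\delta$ in place of $\delta$, then with the same probability it also returns scores satisfying

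$$T_{(1-\gamma)p}(S^*,x_i)\le\rho_i\le T_p(S^*,x_i)\qquad(i=1,\dots,n).\tag{1}$$

The gap condition quantifies identifiability. By continuity of $W_q$ in $q$, it holds for some $\gamma=\varepsilon>0$ whenever $S^*$ is the unique minimizer of $W_p$.

We next compare with [9]. There $P=(1-p)P_{\rm maj}+pP_{\rm min}$, and the hypotheses include the following.

- **(H1)** On $S^*$, the minority class lies in a ball $B$ of radius $r$.
- **(H2)** The support of $P$ has diameter at most $\alpha$ on every $S$.
- **(H3)** For some $\beta>0$, we have $\mathbb E\,\hat T_p(S,z)/p>4r^2+\beta$ for every $z$ in the support of $P$, unless $S=S^*$ and $z_{S^*}\in B$.

Here (H3) is their nearest-neighbor condition, in the form their proof uses. They also assume that the majority class puts mass at least $\tau=V_Bf_0>0$ in $B$. Write $\kappa=\alpha^2/\beta$. Their proof uses Hoeffding's inequality and a union bound over examples and subspaces. Such an argument requires at least

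$$np\gtrsim\kappa^2\ln\Big(n\binom dk\Big/\delta\Big)\quad\text{and}\quad n\gtrsim\tau^{-2}\ln(1/\delta).\tag{2}$$

**Corollary 3.2.** Assume (H1)–(H3), let $0<\delta\le1/2$, and put

$$L_0=\min\Big\{\ln\binom dk,\ \ k\ln\Big(e+\frac\kappa k\Big)+\Big(1+\frac\kappa k\Big)\ln\frac1p\,\ln d\Big\}.$$

Suppose $np\ge C\kappa^2(L_0+\ln(\kappa/(p\delta)))$. Then the gap condition holds with $\gamma=1/(4\kappa)$ and $\varepsilon=1$. With probability at least $1-\delta$, Algorithm 1 with suitable parameters returns $S^*$ and ranks every example in $B$ ahead of every example outside $B$.

Up to a constant, this never asks for more than (2), and it does not involve $\tau$. When $\kappa=O(k)$, it replaces $\ln\binom dk$ by $O(k+\ln(1/p)\ln d)$.

The conclusion of [9] follows for the top $np$ examples whenever $B$ contains that many, which any method needs. By Chernoff's bound, $n\ge2(p+\tau)\tau^{-2}\ln(1/\delta)$ ensures this with probability $1-\delta$.

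Theorem 3.1 can give much more than the corollary, because $\kappa$ is a crude measure of separation. The proof shows that $\kappa\ge3k/4$ in the setting of the corollary whenever $d\ge2k$. Thus (2) is at least of order $k^3\ln(d/k)/p$, even when $\gamma$ can be taken constant.

For example, let the majority be uniform on $\{0,1\}^d$. Let the minority be zero on $S^*$ and uniform elsewhere, with $2^{-k}\le p/8$. Every atom on $S\ne S^*$ has mass at most $5p/8$, so the gap condition holds with $\gamma=1/4$ and $\varepsilon=1$. At fixed confidence, the sample bound drops from $k^3\ln(d/k)/p$ to $\ln(1/p)\ln d/p$.

## 4 Seed, List and Test Method

**Algorithm 1: Seed, List and Test (SALT)**

**Input:** the examples; $k,p,\gamma,\varepsilon,\delta$; positive integers $s,u$.

**Output:** a feature set $\hat S$ and a ranking of the examples.

1. Split the examples into halves $D_1$ and $D_2$.
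2. Repeat Steps 3–5 independently $R=\lceil2(4/p)^{2s}\ln(4/\delta)\rceil$ times.
3. Draw $2s$ seeds from $D_1$, uniformly with replacement. Compute their mean $c$ and their variance $v_j$ on each feature $j$, with divisor $2s$.
4. Let $J$ be the $\min\{k+u,d\}$ features with the smallest $v_j$.
5. Add $(S,c)$ to the list for every $S$ with $|S\setminus J|\le256/\varepsilon$.
6. Let $(\hat S,\hat c)$ be a listed pair minimizing $\hat T_{(1-\gamma/2)p}(S,c)$, computed on $D_2$.
7. Compute $\rho_i=\hat T_{(1-\gamma/2)p}(\hat S,x_i)$ on the examples other than $x_i$. Rank the examples by increasing $\rho_i$.

For Theorem 3.1 we take

$$(s,u)=\begin{cases}(\lceil32/\varepsilon\rceil,\ d)&\text{if }t=k,\\ (\lceil32\gamma^{-1}\ln(16d/t)\rceil,\ t)&\text{if }t<k.\end{cases}$$

Step 3 computes the feature score of PALM [9], but on the seeds alone. When all seeds come from the compact group, only a few features are likely to be misplaced, and Step 5 tries every way of correcting them. Step 6 uses slightly less mass than $p$. This protects it against a random shortage of minority examples and removes the need for tail assumptions.

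## 5 Lower Bounds

**Theorem 5.1 (samples).** Let $d\ge2k$, $\gamma\le1/32$, $\gamma\le\varepsilon\le1$ and $\delta\le1/8$. Suppose an estimator returns $S^*$ with probability at least $1-\delta$ for every $P$ satisfying the gap condition. Then

$$n\ge\frac{t_1\ln(ed/t_1)+t_2\ln d+\ln(1/(p\delta))}{C\gamma^2p},$$

where $t_1=\min\{k,\lceil\ln(1/p)\rceil\}$ and $t_2=\min\{\sqrt k,\ \gamma^{-1}\ln(1/p),\ d^{1/32}\}$.

Within this range, condition 2 of Theorem 3.1 is therefore optimal up to a constant in each of these cases:

- $\gamma$ and $\varepsilon$ are fixed;
- $\varepsilon$ is fixed and $k\le\ln(1/p)$;
- $k\ge(\gamma^{-1}\ln(1/p))^2$ and $d\ge(\gamma^{-1}\ln(1/p))^{32}$.

In the last case the sample complexity is

$$\Theta\Big(\frac{\ln(1/p)\ln d}{\gamma^3p}+\frac{\ln(1/\delta)}{\gamma^2p}\Big).$$

**Theorem 5.2 (time).** Fix $p$ and $\gamma\le1/32$ with $h=\lfloor\ln(1/p)/(16\gamma)\rfloor\ge3$. Let $k=\binom h2$ and $\varepsilon=1$. Suppose an algorithm with sample access returns $S^*$ with probability at least $2/3$, in time $O(d^a)$, whenever the gap condition holds. Then $h$-Clique on $N$ vertices has a randomized algorithm with running time $N^{2a+2+o(1)}$. Under the randomized Exponential Time Hypothesis, it follows that $a+1=\Omega(\gamma^{-1}\ln(1/p))$.

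**Proposition 5.3 (Problem 1 is suboptimal).** Let $p\le1/3$ and $d\ge2k$. There is a $P$ satisfying the gap condition with $\gamma=1/2$ and $\varepsilon=1$ for which the following holds. If $np$ is an integer with $6\le np\le k\log_8\frac{d-k}{8k}$, then with probability at least $1/2$ no minimizer of Problem 1 selects $S^*$.

## 6 Discussion

### 6.1 Remaining Gaps

Outside the three cases above, we have not determined the exact dependence on $\gamma$ and $\varepsilon$. The main open range is $\ln(1/p)\ll k\ll(\gamma^{-1}\ln(1/p))^2$ with $\gamma\to0$. Our lower bounds concern the gap condition, and we do not claim that Corollary 3.2 is optimal in $\kappa$. The constants in SALT are large, and we report no experiments.

### 6.2 Inexact Prior Information

SALT needs $k$ and lower bounds on the gaps, but no radius or scale. The prior may be approximate. By monotonicity of $W_q$, the gap condition for $(p,\gamma)$ implies the one for $(\tilde p,\gamma/2)$ whenever $(1-\gamma/2)p\le\tilde p\le p$.

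## 7 Conclusion

At a fixed gap, the cost of identifying the features of a rare class is governed by $\min\{k,\ln(1/p)\}$. Testing a short list of subspaces achieves this rate, while minimizing over all subspaces can fail to. A natural next question is whether a local search such as PALM, started from random seeds, has a similar guarantee.

## Appendix A: Upper Bounds

We use three standard inequalities [1, 8].

- *Chernoff.* Let $Y$ be a sum of independent $[0,1]$ variables with mean $m$, and let $0<a\le1$. Then $\Pr[Y\le(1-a)m]\le e^{-a^2m/2}$ and $\Pr[Y\ge(1+a)m]\le e^{-a^2m/3}$.
- *McDiarmid.* Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. Then each of its tails at distance $a$ from the mean has probability at most $e^{-2a^2/(Nb^2)}$.
- *DKW.* The empirical distribution function of $N$ points has uniform error above $a$ with probability at most $2e^{-2Na^2}$.

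**Lemma A.1.** Fix $S$, $c$ and $0<\eta\le1/2$, and compute $\hat T$ from $N$ independent examples. With probability at least $1-4e^{-\eta^2Np/12}$,

$$T_{q-\eta p}(S,c)\le\hat T_q(S,c)\le T_{q+\eta p}(S,c)\qquad\text{for all }\eta p<q\le(1-\eta)p.$$

**Proof.** Write the squared distances as $G^{-1}(U_i)$ with $U_i$ independent and uniform on $[0,1]$. Let $H$ be the empirical distribution function of the $U_i$. By Chernoff, $|H(p)-p|\le\eta p/2$ except with probability $2e^{-\eta^2Np/12}$.

Given such a value of $H(p)$, there are at least $Np/2$ points in $[0,p]$, and they are uniform there. By DKW, $|H(y)/H(p)-y/p|\le\eta/3$ for all $y\le p$, except with probability $2e^{-\eta^2Np/9}$. Together these bounds give $|H(y)-y|\le\eta p$ on $[0,p]$.

Hence $y-\eta p\le H^{-1}(y)\le y+\eta p$ for $0<y\le(1-\eta)p$. Substitute this into $\hat T_q=\int_0^qG^{-1}(H^{-1}(y))\,dy$, and use that $G^{-1}$ is nonnegative and nondecreasing. ∎

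The next lemma analyzes SALT in terms of a compact part $Q$ of $P$. Both upper bounds follow from it.

**Lemma A.2.** Let $\gamma,\varepsilon,\delta$ be as in Theorem 3.1. Let $\sigma>0$, $\gamma\le\theta\le1$, $M=2\varepsilon\sigma^2/\theta$, $p'=(1-\gamma/4)p$ and $s\ge32/\varepsilon$. Let $Q$ be a distribution with $p'Q\le P$ and mean $\mu$ on $S^*$, and let $X,X'$ be independent draws from $Q$. Assume:

- **(a)** $\mathbb E\|X-\mu\|_{S^*}^2\le\sigma^2$, and the support of $Q$ has squared diameter at most $16\sigma^2/\gamma$ on $S^*$.
- **(b)** $W_{(1-\gamma)p}(S)>(1+\varepsilon)p\sigma^2$ for all $S\ne S^*$.
- **(c)** Either $u\ge d$, or else $s\ge32\theta^{-1}\ln(16d/u)$ and all but at most $u/2$ features $j\notin S^*$ satisfy
$$\mathbb E Z_j\ge\varepsilon\sigma^2,\qquad Z_j=\min\{(X_j-X_j')^2,M\}.\tag{3}$$

Let $K$ be a deterministic bound on the length of the list. If $np\ge C\gamma^{-2}\ln(dK/\delta)$, then $\Pr[\hat S\ne S^*]\le3\delta/4$.

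**Proof.** *Step 1: the first half represents $Q$.* Mark each $x\in D_1$ independently with probability $\frac{d(p'Q)}{dP}(x)$. The number $N$ of marked points is at least $p|D_1|/4$, except with probability $e^{-p'|D_1|/8}$. Given $N$, the marked points are independent draws from $Q$.

Let $\hat Q$ be their empirical distribution and $\hat\mu$ their mean. For large $C$ we have $N\ge16/\varepsilon$. We claim that each of the following fails with probability at most $e^{-N\gamma^2/128}$:

- (i) $\|\hat\mu-\mu\|_{S^*}\le\sqrt\varepsilon\,\sigma/2$;
- (ii) $\mathbb E_{\hat Q}\|X-\mu\|_{S^*}^2\le2\sigma^2$;
- (iii) $\mathbb E_{\hat Q\otimes\hat Q}Z_j\ge\varepsilon\sigma^2/2$, for a given $j$ satisfying (3).

All three follow from McDiarmid's inequality, using $\varepsilon,\theta\ge\gamma$ and these bounds on the left-hand sides:

| | Expectation | Effect of one point |
|---|---|---|
| (i) | $\le\sigma/\sqrt N\le\sqrt\varepsilon\,\sigma/4$ | $\le4\sigma/(\sqrt\gamma N)$ |
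| (ii) | $\le\sigma^2$ | $\le16\sigma^2/(\gamma N)$ |
| (iii) | $\ge(1-1/N)\varepsilon\sigma^2\ge3\varepsilon\sigma^2/4$ | $\le2M/N$ |

By a union bound, all events of this step hold with probability at least $1-\delta/4$. Fix such an outcome.

*Step 2: the list contains a good pair.* In one trial, all seeds are marked with probability at least $(p/4)^{2s}$. Given this, they are independent draws from $\hat Q$. Put $\lambda=\varepsilon\sigma^2/16$. We show that three events each have conditional probability at least $7/8$.

First, at most $u$ features outside $S^*$ have $v_j<\lambda$. This is trivial if $u\ge d$. Otherwise, group the seeds into $s$ pairs. Since $(a-c)^2+(b-c)^2\ge(a-b)^2/2$, we have

$$v_j\ge\frac1{4s}\sum_{\rm pairs}Z_j.$$

If $j$ satisfies (3), then $Z_j/M\in[0,1]$ has mean at least $\theta/4$ by (iii). Chernoff's bound gives $v_j\ge\theta M/32=\lambda$, except with probability $e^{-s\theta/32}\le u/(16d)$. By Markov's inequality, more than $u/2$ such features fail with probability at most $1/8$. The features violating (3) contribute at most $u/2$ more.

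Second, at most $256/\varepsilon$ features of $S^*$ have $v_j\ge\lambda$. Indeed, (ii) gives $\mathbb E\sum_{j\in S^*}v_j\le2\sigma^2$. So this sum is at most $16\sigma^2$ with probability at least $7/8$.

Third, $\|c-\hat\mu\|_{S^*}^2\le\varepsilon\sigma^2/4$. This follows from Markov's inequality, since the expectation is at most $2\sigma^2/(2s)\le\varepsilon\sigma^2/32$.

Suppose all three events occur. At most $k+u$ features have $v_j<\lambda$, so all of them lie in $J$. Therefore $|S^*\setminus J|\le256/\varepsilon$, and $(S^*,c)$ is listed. By (i), $\|c-\mu\|_{S^*}^2\le\varepsilon\sigma^2$, and thus

$$T_{p'}(S^*,c)\le p'\,\mathbb E_Q\|X-c\|_{S^*}^2\le(1+\varepsilon)p\sigma^2.\tag{4}$$

Each trial succeeds with probability at least $\frac58(p/4)^{2s}$. All $R$ trials fail with probability at most $\delta/4$.

*Step 3: the test rejects every wrong subspace.* The list is independent of $D_2$. Apply Lemma A.1 to each listed pair, with $q=(1-\gamma/2)p$ and $\eta=\gamma/4$. With probability at least $1-\delta/4$, the pair in (4) and every listed $(S,c')$ with $S\ne S^*$ satisfy

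$$\hat T_q(S^*,c)\le T_{p'}(S^*,c)\le(1+\varepsilon)p\sigma^2<W_{(1-\gamma)p}(S)\le\hat T_q(S,c').$$

Hence $\hat S=S^*$. ∎

**Proof of Theorem 3.1.** We construct $Q$, verify Lemma A.2 with $\theta=\gamma$, and count the list.

The gap condition consists of finitely many strict inequalities. So we can choose $\sigma>0$ satisfying both (b) and $W_p(S^*)\le p\sigma^2$. Let $c^*$ minimize $T_p(S^*,\cdot)$, and let $p'Q$ be a measure attaining $T_{p'}(S^*,c^*)$.

Under $Q$, the variable $\|X-c^*\|_{S^*}^2$ has mean $T_{p'}/p'\le T_p/p\le\sigma^2$. It is bounded by $G^{-1}(p')\le T_p/(p-p')\le4\sigma^2/\gamma$. This proves (a).

For (3), it suffices to show that for every $j\notin S^*$ and every real $y$,

$$\mathbb E_Q\min\{(X_j-y)^2,M\}\ge\varepsilon\sigma^2.$$

If $Q((X_j-y)^2>M)\ge\gamma/2$, this holds because $\gamma M/2=\varepsilon\sigma^2$. Otherwise, the restriction of $p'Q$ to $\{(x_j-y)^2\le M\}$ has mass at least $(1-\gamma)p$. Form $S$ by replacing any feature of $S^*$ with $j$. Using this restriction, with center $y$ on feature $j$ and $\mu$ on the others, gives

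$$(1+\varepsilon)p\sigma^2<W_{(1-\gamma)p}(S)\le p\sigma^2+p\,\mathbb E_Q\min\{(X_j-y)^2,M\}.$$

This proves the claim. With the parameters of Section 4, (c) follows.

If $t=k$, a trial lists at most $\binom dk\le(ed/t)^t$ sets. If $t<k$, then $t\ge(\ln2)/\gamma$, and each listed set differs from $J$ in at most $u+512/\varepsilon=O(t)$ features. In both cases a trial lists $e^{O(t\ln(ed/t))}$ sets, and $s\ln(4/p)=O(L)$. So we may take $K=e^{O(L)}\ln(4/\delta)$. Since $\ln d\le L$, condition 2 supplies the sample size that Lemma A.2 needs.

Each evaluation of $\hat T$ costs $O(nd)$ by linear-time selection, and $\ln(4/\delta)=O(n)$. This gives the running time.

For (1), condition on $x_i$ and apply Lemma A.1 to $(S^*,x_i)$ with $\eta=\gamma/2$. Summed over $i$, the failure probability is at most $4ne^{-\gamma^2(n-1)p/48}$. This is below $\delta/4$ once $\gamma^2np\ge C\ln(1/(\gamma p\delta))$. ∎

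**Proof of Corollary 3.2.** We first convert (H3) into a statement about $P$. By (H2) and (H3), $\kappa>1$. Set $\gamma=1/(4\kappa)$, $\varepsilon=1$ and $\sigma^2=r^2+\beta/8$.

Fix a pair $(S,z)$ covered by (H3). Let $w\,dP$ attain $T_p(S,z)$, where $0\le w\le1$. Give $x_i$ the weight $w(x_i)/n$. The total weight $\bar w$ has mean $p$ and variance at most $p/n$. If $\bar w>p$, scale the weights down. Otherwise, add the missing mass at cost at most $\alpha^2$ per unit. Since $np\ge\gamma^{-2}$, this gives

$$\mathbb E\hat T_p(S,z)\le T_p(S,z)+\alpha^2\sqrt{p/n}\le T_p(S,z)+p\beta/4.$$

Removing mass $\gamma p$ lowers $T_p$ by at most $\gamma p\alpha^2=p\beta/4$. Therefore

$$T_p(S,z)>p(4r^2+3\beta/4),\qquad T_{(1-\gamma)p}(S,z)>4p\sigma^2.\tag{5}$$

Let $S\ne S^*$ and $q=(1-\gamma)p$, and let $\nu$ attain $W_q(S)$. Then

$$2qW_q(S)=\iint\|x-z\|_S^2\,d\nu(x)\,d\nu(z)\ge\int T_q(S,z)\,d\nu(z)>4qp\sigma^2.$$

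This proves (b) of Lemma A.2. It also proves the gap condition, since $W_p(S^*)\le pr^2$. Condition (a) holds for $Q=P_{\rm min}$ by (H1). Taking $u=d$ and $s=32$ gives the first bound in $L_0$.

For the second bound, put $Y_j=(X_j-X_j')^2$ with $X,X'$ independent draws from $Q$. By (H1), $\sum_{j\in S^*}\mathbb EY_j\le2r^2$. Apply the first inequality of (5), with $z=X'$, to a set obtained by swapping $j$ into $S^*$. This gives

$$\mathbb EY_j\ge2r^2+3\beta/4\qquad(j\notin S^*).$$

If $d\ge2k$, summing over $k$ such features yields $\kappa\ge3k/4$, as stated in Section 3.3.

By (H2), the $k$ largest $Y_j$ sum to at most $\alpha^2$. Hence all others are at most $\alpha^2/k$, and $\sum_j(Y_j-\alpha^2/k)_+\le\alpha^2$. It follows that at most $2\kappa$ features have $\mathbb E(Y_j-\alpha^2/k)_+>\beta/2$. Every other $j\notin S^*$ has $\mathbb E\min\{Y_j,\alpha^2/k\}\ge2\sigma^2$.

Take $\theta=\min\{1,k/(4\kappa)\}$, so that $\theta\ge\gamma$ and $M\ge\alpha^2/k$. Then (c) holds with $u=\lceil4\kappa\rceil$ and $s=\lceil32\theta^{-1}\ln(16d)\rceil$. A trial lists at most $(d+1)^{256}(e(k+u)/k)^k$ sets. Lemma A.2 now gives the second bound in $L_0$.

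Finally, (1) holds as in the previous proof. Examples in $B$ have $\rho_i\le4pr^2$ by (H1). Examples outside $B$ have $\rho_i>4p\sigma^2>4pr^2$ by (5). ∎

## Appendix B: Lower Bounds

Theorems 5.1 and 5.2 use one construction. Take independent *switches*, each off with probability $\xi$, and an integer $\Lambda\ge4/p$. Attach a set of switches to each feature. The feature equals $0$ if all its switches are off. Otherwise it takes an independent uniform value in $\{1,\dots,\Lambda\}$.

A *constant* feature has no switches. We also allow *noise* features, which are always uniform on $\{1,\dots,\Lambda\}$. Call the resulting distribution $P_0$, and let $E_S=\{X_S=0\}$.

If $S$ has no noise feature and involves $m$ switches, then $P_0(E_S)=\xi^m$. Every nonzero atom has mass at most $p/4$, even conditionally on the switches. To verify the gap condition for every $\varepsilon$, it suffices to find an atom of mass at least $p$ on $S^*$ and to check that all atoms on other sets have mass below $(1-\gamma)p$.

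**Proof of Theorem 5.1.** We build many subspaces that are tied under $P_0$, and raise one of them slightly.

*Planting.* Put $q=(1-16\gamma)p\ge p/2$ and $\eta=(p-q)/(1-q)\in[16\gamma p,1/2]$. For an event $E$ with $P_0(E)=q$, define

$$P_E=(1-\eta)P_0+\eta P_0(\cdot\mid E).$$

Then $P_E(E)=p$, and

$$\chi^2(P_E\|P_0)=\eta^2(1-q)/q\le\Delta:=1024\gamma^2p.$$

The distribution $P_{E_S}$ satisfies the gap condition with $S^*=S$ provided that each $S'\ne S$ satisfies one of the following:

- (I) $P_0(E_{S'})\le q$ and $P_0(E_{S'}\mid E_S)\le7/8$;
- (II) $P_0(E_{S'})\le(1-8\gamma)q$.

Indeed, in either case

$$p-P_{E_S}(E_{S'})=(1-\eta)\big(q-P_0(E_{S'})\big)+\eta\big(1-P_0(E_{S'}\mid E_S)\big)\ge2\gamma p.$$

Suppose $m\ge2$ sets $S$ qualify. The planted distributions have density at least $1/2$ with respect to $P_0$. So their pairwise $\chi^2$ divergences, and hence their KL divergences, are at most $8\Delta$. Fano's inequality gives $8n\Delta+\ln2\ge(1-\delta)\ln m$, and the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-8n\Delta}$ (see [11]). As $\delta\le1/8$, these imply

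$$n\Delta=\Omega(\ln m+\ln(1/\delta)).\tag{6}$$

*The term with $t_1$.* Let $h=\min\{k,\lfloor\log_2(1/p)\rfloor\}\ge t_1/2$ and $\xi=q^{1/h}\le1/2$. Use $k-h$ constant features, and give every other feature its own switch. Every $S'$ has $P_0(E_{S'})\le q$, with equality if it contains all constant features.

If $S$ contains all constant features, then each $S'\ne S$ involves a switch that $S$ does not, so (I) holds. Thus (6) applies with $m=\binom{d-k+h}h$. Here $\ln m\ge h\ln(1+d/(2h))=\Omega(t_1\ln(ed/t_1))$.

*The term with $t_2$.* Let $h=\lfloor\min\{\sqrt k,\ \ln(1/p)/(16\gamma),\ d^{1/32}\}\rfloor$. If $h<4$, then $t_2<64$ and the previous bound suffices. Otherwise put $N=\lfloor\sqrt d\rfloor\ge h^{16}$.

Call an $h$-clique of a graph *isolated* if every other $h$-clique has more than $h/4$ vertices outside it. We need a graph with many isolated cliques. Extremal questions of this kind are studied in [7]; a random graph suffices here.

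Include each edge on $N$ vertices independently with probability $N^{-3/(2h)}$. The expected number of $h$-cliques is at least $(N/h)^hN^{-3h/4}\ge N^{3h/16}$. Given that a fixed set is a clique, the expected number of $h$-cliques with exactly $i$ vertices outside it, for $1\le i\le h/4$, is at most

$$(hN)^iN^{-3i(h-i)/(2h)}\le(hN^{-1/8})^i\le4^{-i}.$$

So the fixed clique is isolated with probability at least $2/3$. Hence some graph has at least $\frac23N^{3h/16}\ge N^{h/8}$ isolated cliques.

Let the vertices of this graph be the switches, with $\xi=q^{1/h}\le e^{-16\gamma}\le1-8\gamma$. Make one feature for each edge, attached to its two endpoints. There are at most $d/2\le d-k$ of these. Add $k-\binom h2$ constant features, and fill up to $d$ with noise features.

Let $S$ consist of the constant features and the edges of an isolated clique, so that $P_0(E_S)=q$. Consider $S'\ne S$.

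- If $S'$ consists of the constant features and the edges of another $h$-clique, then $P_0(E_{S'})=q$ and $P_0(E_{S'}\mid E_S)\le q^{1/4}\le7/8$. So (I) holds.
- Otherwise $S'$ contains a noise feature or involves at least $h+1$ vertices. So (II) holds.

Now (6) gives $n\Delta=\Omega(h\ln N)=\Omega(t_2\ln d)$.

*The term $\ln(1/p)$.* Here we use a different $P_0$. Take $k-1$ constant features, and let $m=\lfloor1/q\rfloor$. The other features are independent. Each takes the values $1,\dots,m$ with probability $q$ apiece, and the value $0$ otherwise.

Planting the event $\{X_j=b\}$, for $1\le b\le m$, leaves the other marginals unchanged. So the gap condition holds, with $S^*$ made of $j$ and the constant features.

Let $\bar P_j$ be the law of the whole sample when $b$ is uniform. For distinct values of $b$, the one-example likelihood ratios have covariance $-\eta^2$ under $P_0$. Hence

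$$\chi^2(\bar P_j\|P_0^{\otimes n})\le\frac{(1+\Delta)^n}m+(1-\eta^2)^n-1\le\frac{e^{n\Delta}}m.$$

If $n\Delta\le\ln(m/4)$, each $\bar P_j$ is within total variation $1/4$ of $P_0^{\otimes n}$. Two of them are then within $1/2$ of each other, whereas the estimator separates them by at least $1-2\delta\ge3/4$. So $n\Delta>\ln(m/4)\ge\ln(1/(8p))$. Averaging the three lower bounds proves the theorem. ∎

**Proof of Theorem 5.2.** Suppose first that the input graph has exactly one $h$-clique. Use its vertices as switches and its edges as features, and add noise features until $d=N^2$.

Since $p^{1/h}\le1-8\gamma$, there is a dyadic rational $\xi$ with $\xi^h\ge p$ and $\xi^{h+1}<(1-\gamma)p$. Take $\Lambda$ to be a power of two. Every set of $\binom h2$ edges other than the clique covers at least $h+1$ vertices. So the gap condition holds, and $S^*$ is the edge set of the clique. An example can be generated in time $O(N^2)$, so the algorithm finds the clique in time $O(N^{2a+2})$ with probability at least $2/3$.

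For a general graph we isolate a clique, in the manner of [17]. Color the vertices randomly with $h$ colors and delete monochromatic edges. A given $h$-clique survives with probability at least $h^{-h}$. Then process the colors in turn. For each, draw $g$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and keep each vertex of that color with probability $2^{-g}$.

Suppose $m\ge1$ vertices of the current color lie in an $h$-clique. For the value of $g$ with $2m\le2^g<4m$, exactly one of them is kept with probability at least $1/8$. So, for fixed $h$, exactly one $h$-clique remains at the end with probability $\Omega(\ln^{-h}N)$.

Repeat the procedure $O(\ln^hN)$ times, stop each run at its time bound, and check each output. This decides $h$-Clique in time $N^{2a+2+o(1)}$.

The randomized Exponential Time Hypothesis gives a constant $c_0>0$ such that 3-Coloring on $v$ vertices has no randomized $O(2^{c_0v})$ algorithm. Also, 3-Coloring reduces to $h$-Clique on at most $h3^{\lceil v/h\rceil}$ vertices. Both facts come from the standard reductions in [5]. Hence $a+1=\Omega(h)$. ∎

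**Proof of Proposition 5.3.** We add a decoy that Problem 1 overfits. Let $P$ have three components.

- The minority has mass $p$. It is uniform in a ball of radius $r$ on $S^*$, and uniform on $[0,1]$ on each other feature.
- The decoy has mass $2p$ and independent features. Those in $S^*$ are uniform on $[0,1]$. Each other feature is $0$ with probability $8^{-1/k}$, and uniform on $[0,1]$ otherwise.
- The remaining mass is uniform on $[0,1]^d$.

For $r=0$, every atom on $S\ne S^*$ has mass at most $p/4$, so $W_{p/2}(S)>0$. Passing to radius $r$ changes $\sqrt{W_{p/2}(S)}$ by at most $r\sqrt{p/2}$, while $W_p(S^*)\le pr^2$. So the gap condition holds for some small $r>0$, which we fix.

Almost surely the examples are distinct on $S^*$, so the objective of Problem 1 is positive there. By Chernoff's bound, there are at least $np$ decoy examples except with probability $e^{-np/4}<1/4$.

Take the first $np$ of them. The number of features on which they all vanish is binomial with mean $(d-k)8^{-np/k}\ge8k$. It is at least $k$ except with probability $e^{-3}$. When both events occur, the minimum of Problem 1 is zero, and it is not attained at $S^*$. ∎
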